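# On the Best No-Attack Accuracy of Byzantine-Robust Aggregators with a Symmetric Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Shi and Li (2025) showed that Byzantine robustness forces an aggregation error even when nobody attacks. They measured this error against the total variance of the workers' vectors. We ask how far their bounds improve when the total variance is replaced by the largest covariance eigenvalue, which can be $k=\min\{n-1,d\}$ times smaller for $n$ workers in dimension $d$. We answer this for aggregators that minimize a fixed symmetric convex loss, such as medians and Huber estimators. If the loss is invariant under sign changes of coordinates, tolerating a single Byzantine worker forces a worst-case squared no-attack error of at least $(1-o(1))k^{1/3}$ times the largest eigenvalue, as $k\to\infty$. The geometric median attains this value, so it is asymptotically optimal in this class, including the constant. If the loss is only assumed to be even, we prove a lower bound of order $(d/\ln^2d)^{1/3}$ for $n\ge d^{5/3}$. Both bounds carry over to the error floor of gradient descent. Multi-Krum and nearest neighbour mixing, which lie outside the class, have dimension-free no-attack error.

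## 1. Introduction

In Byzantine-robust distributed learning, the server combines the workers' gradients with a robust aggregator. It must choose the aggregator before knowing whether any worker is faulty, so the error in the absence of an attack matters. Yang et al. (2025) proved that tolerating $f$ Byzantine workers forces a worst-case squared no-attack error of at least $\frac{f}{n-f}$ times the total variance of the inputs. They showed that the coordinate-wise trimmed mean (TM) attains this coefficient and that the geometric median (GM) has coefficient at most $1$. Chen et al. (2025) extended the lower bound to intermediate numbers of attackers.

These bounds are tight, but their worst cases are one-dimensional. When gradients vary in many directions, the largest covariance eigenvalue is much smaller than the total variance. Allouah et al. (2023b; 2025) designed aggregators whose error under attack is controlled by this eigenvalue. GM lacks that property, since an attack can displace it by an amount growing like $\sqrt d$ (Lai et al., 2016). Without an attack, Minsker and Strawn (2024) and Schwank and Drton (2025) obtained dimension-free bounds for GM under regularity or weak-dependence assumptions.

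Many aggregators, GM among them, minimize a sum of convex losses. The designer can choose the norm, reweight coordinates, or smooth the loss. The results above do not say how much this freedom can achieve, which leads to our question:

*Which robust convex loss is the most accurate when there is no attack, and how accurate is it?*

Put $k=\min\{n-1,d\}$, and measure worst-case squared error in units of the largest covariance eigenvalue. We prove the following.

- Every fixed, sign-invariant convex loss that tolerates one Byzantine worker has no-attack error at least $(1-o(1))k^{1/3}$. Up to scaling, one input defeats all such losses. A matching bound for GM shows that the constant is optimal.
- Every fixed, even convex loss that tolerates one Byzantine worker has no-attack error $\Omega((d/\ln^2d)^{1/3})$ when $n\ge d^{5/3}$. In this regime, no norm or preconditioner improves the exponent $1/3$.
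- Under the same hypotheses, these bounds hold for the error floor of gradient descent on strongly convex quadratics.

The lower bounds are the main contribution. To our knowledge, no dimension-dependent no-attack lower bound was known for these classes. The estimates for individual aggregators serve to show tightness and to mark the limits of the classes.

## 2. Preliminary

The objective is $F(\mathbf w)=\frac1n\sum_{i=1}^nF_i(\mathbf w)$ on $\mathbb R^d$, where worker $i$ holds $F_i$. Byzantine-robust gradient descent (ByzGD) iterates

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\,\mathbf{Agg}\big(\nabla F_1(\mathbf w_t),\dots,\nabla F_n(\mathbf w_t)\big).$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. For an input $X=(\mathbf x_1,\dots,\mathbf x_n)$ with mean $\bar{\mathbf x}$, let

$$\Sigma(X)=\frac1n\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^\top,\qquad V(X)=\operatorname{tr}\Sigma(X),\qquad \lambda(X)=\|\Sigma(X)\|.$$

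The rank of $\Sigma(X)$ is at most $k=\min\{n-1,d\}$, so $\lambda\le V\le k\lambda$.

Let $f<n/2$. An aggregator is *$(f,\kappa)$-robust* if its squared distance from the mean of any $n-f$ inputs is at most $\kappa$ times their total variance (Allouah et al., 2023a). It is *$\epsilon$-accurate* if $\|\mathbf{Agg}(X)-\bar{\mathbf x}\|^2\le\epsilon V(X)$ for all $X$ (Yang et al., 2025). We refine the second notion.

**Definition 2.1** (spectral no-attack error). Let $\hat\epsilon(\mathbf{Agg})$ be the infimum of all $c\ge0$ such that

$$\|\mathbf{Agg}(X)-\bar{\mathbf x}\|^2\le c\,\lambda(X)\quad\text{for every input }X.$$

For an $(f,\kappa)$-robust and $\epsilon$-accurate aggregator, the results of Yang et al. give $\frac f{n-f}\le\hat\epsilon\le k\epsilon$.

**Definition 2.2** (loss-based aggregator). An *even convex loss* is a convex function $\phi:\mathbb R^d\to\mathbb R$ with $\phi(-\mathbf u)=\phi(\mathbf u)$ and $\phi(\mathbf u)\to\infty$ as $\|\mathbf u\|\to\infty$. It is *sign-invariant* if changing the sign of any coordinate leaves it unchanged. A *$\phi$-aggregator* is any rule with

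$$\mathbf{Agg}(X)\in\arg\min_{\mathbf w}\sum_{i=1}^n\phi(\mathbf x_i-\mathbf w).$$

The loss may depend on $n$, $d$ and $f$, but not on $X$. Ties may be broken in any way.

Sign-invariant losses give GM, the coordinate-wise median, weighted $\ell_p$ medians and layer-wise geometric medians. They also give Huber estimators, which are the fixed points of centered clipping with a fixed radius (Karimireddy et al., 2021). Even losses include every norm.

**Definition 2.3.** An aggregator *tolerates one Byzantine worker* if $\sup_{\mathbf y}\|\mathbf{Agg}(\mathbf 0,\dots,\mathbf 0,\mathbf y)\|<\infty$.

This follows from $(f,\kappa)$-robustness for any $f\ge1$. It excludes the squared loss, which gives the mean and has $\hat\epsilon=0$.

## 3. Analysis of Aggregation Error

All workers are honest in this section. We state the results and explain the worst case here. Complete proofs are in Appendix A.

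### 3.1. General Lower Bounds

**Theorem 3.1** (sign-invariant losses). *There is a sequence $\delta_k\to0$ with the following property. For all $n\ge2$ and $d\ge1$, if $\phi$ is a sign-invariant convex loss and a $\phi$-aggregator tolerates one Byzantine worker, then*

$$\hat\epsilon\ge(1-\delta_k)\,k^{1/3}.$$

One might hope to escape this bound with a loss that couples the coordinates in a less symmetric way. With enough workers, this gains at most a logarithmic factor.

**Theorem 3.2** (even losses). *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $n\ge d^{5/3}$. If $\phi$ is an even convex loss and a $\phi$-aggregator tolerates one Byzantine worker, then*

$$\hat\epsilon\ge c\left(\frac{d}{\ln^2d}\right)^{1/3}.$$

### 3.2. Matching Upper Bound

**Proposition 3.3.** *Every geometric median satisfies*

$$\|\mathrm{GM}(X)-\bar{\mathbf x}\|^2\le\lambda(X)^{2/3}V(X)^{1/3}\le k^{1/3}\lambda(X).$$

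GM is $(f,\kappa)$-robust, with a finite $\kappa$, for every $f<n/2$ (Allouah et al., 2023a). Together with Theorem 3.1, this gives the optimum.

**Corollary 3.4.** *Among aggregators that minimize a sign-invariant convex loss and tolerate one Byzantine worker, the infimum of $\hat\epsilon$ is $(1-o(1))k^{1/3}$ as $k\to\infty$. GM attains this asymptotic value.*

Within this class, tolerating one Byzantine worker therefore costs asymptotically as much as tolerating almost half of the workers.

### 3.3. Analysis for Specific Aggregators

We compare this value with rules built in other ways. Multi-Krum (Blanchard et al., 2017), in the version analyzed by Bareilles et al. (2026), is taken to average $n-f$ selected inputs. Nearest neighbour mixing (NNM; Allouah et al., 2023a) replaces each input by the average of its $n-f$ nearest inputs.

**Proposition 3.5.** *Let $1\le f<n/2$.*

1. *A rule that applies a scalar $(f,\kappa)$-robust aggregator to each coordinate has $\hat\epsilon\ge\frac k4\cdot\frac f{n-f}$. TM has $\hat\epsilon\le k\cdot\frac f{n-f}$, with equality when $d\ge\binom nf$.*
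2. *Multi-Krum has $\hat\epsilon=\frac f{n-f}$.*
3. *An $\epsilon$-accurate aggregator applied after NNM has $\hat\epsilon\le(1+\epsilon)\frac f{n-f}$.*

*Table 1. Spectral no-attack error.*

| Aggregator | $\hat\epsilon$ |
|---|---|
| TM | $\Theta\big(k\cdot\frac f{n-f}\big)$ |
| Any robust sign-invariant convex loss | at least $(1-o(1))k^{1/3}$ |
| GM | $(1-o(1))k^{1/3}$ |
| TM or GM after NNM | at most $\frac{2f}{n-f}$ |
| Multi-Krum | $\frac f{n-f}$ |

### 3.4. Conditions of the Worst Case

#### 3.4.1. Proof Sketch of Theorem 3.1

At large scales, a robust convex loss behaves like a norm. Let a fraction $p$ of the workers report $\mathbf 0$. Let the others report vectors in $\{-1,1\}^k$ whose coordinates have averages slightly below $p$.

For a sign-invariant norm, the subgradients at these vectors can be chosen as sign changes of a single vector. They cancel up to a fraction $p$. The workers at $\mathbf 0$ absorb the remainder, so the output is $\mathbf 0$ and the squared error is about $p^2k$.

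The workers at $\mathbf 0$ contribute variance about $p^3k$ along the mean. The others can be arranged to contribute about $1$ in each orthogonal direction and almost nothing along the mean. The ratio is then about $p^2k/\max\{p^3k,1\}$, which equals $k^{1/3}$ at $p=k^{-1/3}$.

#### 3.4.2. Discussion on the Worst Case

In the worst case of Yang et al., a majority agrees and the aggregator ignores the minority. Here a vanishing minority agrees and determines the output, because the majority is spread over many directions.

For an arbitrary norm, the subgradients need not cancel coordinate by coordinate. Theorem 3.2 instead uses a Gaussian cloud with a random center. Pisier's bound on the $K$-convexity constant then supplies the cancellation, at the cost of a logarithm.

### 3.5. More Discussion

#### 3.5.1. About the Scope of the Bounds

The loss must be fixed before the input is seen. For a non-homogeneous loss such as Huber's, the hard input has a scale much larger than the threshold. The theorems do not cover thresholds adapted to the scale of the input.

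For general even losses, we do not know whether the logarithm or the condition $n\ge d^{5/3}$ can be removed. Theorem 3.1 needs neither, and so covers the common regime $d\gg n$.

#### 3.5.2. About Earlier Experiments

TM and Multi-Krum have the same optimal coefficient $\epsilon=\frac f{n-f}$. Yet with $n=16$, $f=1$ and their most heterogeneous data, Yang et al. report test accuracies of 50.13% for TM and 88.05% for Multi-Krum. Their ResNet-20 has $d\ge\binom{16}{7}$, so by Proposition 3.5 the spectral error of TM is exactly 15 times that of Multi-Krum for each $1\le f\le7$. Our results agree with this ordering and with the improvement they observe from NNM, although worst-case bounds cannot establish the cause.

## 4. Convergence

We use the spectral heterogeneity assumption of Allouah et al. (2023b).

**Assumption 4.1.** For all $\mathbf w$, $\lambda(\nabla F_1(\mathbf w),\dots,\nabla F_n(\mathbf w))\le\Lambda$.

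**Theorem 4.2** (lower bound). *Assume the hypotheses of Theorem 3.1 or Theorem 3.2. Let $B$ be the lower bound in that theorem, and let $0<C<B$. There are $\Lambda>0$ and quadratic functions $F_i$ with identity Hessian, satisfying Assumption 4.1, such that ByzGD without any attack has*

$$\liminf_{t\to\infty}\|\nabla F(\mathbf w_t)\|^2\ge C\Lambda,\qquad \liminf_{t\to\infty}\big[F(\mathbf w_t)-\min F\big]\ge\frac{C\Lambda}2.$$

*This holds for every initial point and all learning rates $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$.*

The descent argument of Yang et al. gives the corresponding upper bound.

**Theorem 4.3** (upper bound). *Let $F$ be $L$-smooth with $F^*=\inf F>-\infty$, and let Assumption 4.1 hold. Without any attack, ByzGD with $\eta_t=1/L$ and $\hat\epsilon<\infty$ satisfies*

$$\frac1T\sum_{t<T}\|\nabla F(\mathbf w_t)\|^2\le\frac{2L[F(\mathbf w_0)-F^*]}T+\hat\epsilon\Lambda.$$

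*If also $\|\nabla F\|^2\ge2\mu(F-F^*)$ everywhere, with $0<\mu\le L$, then*

$$F(\mathbf w_T)-F^*\le\Big(1-\frac\mu L\Big)^T[F(\mathbf w_0)-F^*]+\frac{\hat\epsilon\Lambda}{2\mu}.$$

For robust sign-invariant convex losses, the best floor on the squared gradient norm that holds at every scale $\Lambda$ is thus $(1-o(1))k^{1/3}\Lambda$. Multi-Krum guarantees $\frac f{n-f}\Lambda$.

## 5. Conclusion

For aggregators that minimize a fixed sign-invariant convex loss, tolerating one Byzantine worker raises the best spectral no-attack error from $0$ to $(1-o(1))k^{1/3}$. The geometric median is asymptotically optimal among them. For all even convex losses, the same exponent is optimal when $n\ge d^{5/3}$. A dimension-free guarantee requires leaving these classes, for example by selecting or mixing the inputs.

## A. Proof Details

### A.1. Reduction to Norms

**Lemma A.1.** *Let $\phi$ be an even convex loss, and suppose a $\phi$-aggregator tolerates one Byzantine worker. Then $N(\mathbf u)=\lim_{s\to\infty}\phi(s\mathbf u)/s$ is a norm. Write $\|\cdot\|_*$ for its dual norm.*

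*Let $X$ consist of $\mathbf x_1,\dots,\mathbf x_m$ and $n_0=n-m\ge1$ zero vectors, with $\bar{\mathbf x}\ne\mathbf 0$. Suppose there are $\mathbf y_1,\dots,\mathbf y_m$ with*

$$\|\mathbf y_i\|_*\le1,\qquad\langle\mathbf y_i,\mathbf x_i\rangle=N(\mathbf x_i),\qquad\Big\|\sum_{i=1}^m\mathbf y_i\Big\|_*<n_0.\tag{1}$$

*Then for each $\delta>0$ and all large $s$, every minimizer of $\sum_i\phi(s\mathbf x_i-\mathbf w)$ has Euclidean norm at most $\delta\|s\bar{\mathbf x}\|$. In particular, $\hat\epsilon\ge\|\bar{\mathbf x}\|^2/\lambda(X)$.*

*Proof.* We first show that $\phi$ is Lipschitz. Let $\mathbf w=\mathbf{Agg}(\mathbf 0,\dots,\mathbf 0,\mathbf y)$, which is bounded uniformly in $\mathbf y$. Optimality gives $\boldsymbol\xi\in\partial\phi(-\mathbf w)$ with $-(n-1)\boldsymbol\xi\in\partial\phi(\mathbf y-\mathbf w)$. Subgradients of $\phi$ are bounded on bounded sets, so $\phi(\mathbf y-\mathbf w)\le\phi(\mathbf 0)+C_1\|\mathbf y-\mathbf w\|$. Hence

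$$\phi(\mathbf y/2)\le\tfrac12\phi(\mathbf y-\mathbf w)+\tfrac12\phi(\mathbf w)\le C_2(1+\|\mathbf y\|),$$

with $C_1,C_2$ independent of $\mathbf y$. A convex function of at most linear growth is Lipschitz.

The quotient $(\phi(s\mathbf u)-\phi(\mathbf 0))/s$ is nondecreasing in $s$ and bounded. Its limit $N$ is even, convex and positively homogeneous. Since $\phi$ is convex and tends to infinity, $\phi(\mathbf u)\ge c_3\|\mathbf u\|-C_3$ for some $c_3,C_3>0$. So $N$ is a norm.

Let $J(\mathbf w)=\sum_{i=1}^nN(\mathbf x_i-\mathbf w)$. By (1), $N(\mathbf x_i-\mathbf w)\ge N(\mathbf x_i)-\langle\mathbf y_i,\mathbf w\rangle$ for $i\le m$. Therefore

$$J(\mathbf w)-J(\mathbf 0)\ge\Big(n_0-\Big\|\sum_{i\le m}\mathbf y_i\Big\|_*\Big)N(\mathbf w),$$

and $\mathbf 0$ is the unique minimizer of $J$.

The functions $J_s(\mathbf w)=\frac1s\sum_i\phi(s\mathbf x_i-s\mathbf w)$ share a Lipschitz constant, so they converge to $J$ uniformly on compact sets. For $s\ge1$, the lower bound on $\phi$ confines their minimizers to one bounded set. Every limit point of these minimizers minimizes $J$, so they tend to $\mathbf 0$ uniformly. The minimizers for the input $sX$ are $s$ times those of $J_s$, which proves the claim about their norms.

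Finally, $\lambda(sX)=s^2\lambda(X)$, so $\hat\epsilon\ge(1-\delta)^2\|\bar{\mathbf x}\|^2/\lambda(X)$ for every $\delta\in(0,1)$. ∎

### A.2. Proof of Theorem 3.1

We use two known facts.

- A Hadamard matrix of order $q+1$ exists for every prime $q\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for progressions, there is one of order $h$ with $n\le h=(1+o(1))n$.
- A random matrix $R$ with independent centered entries satisfies, for an absolute constant $C$ (Latała, 2005),

$$\mathbb E\|R\|\le C\Big[\max_i\Big(\sum_j\mathbb ER_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb ER_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb ER_{ij}^4\Big)^{1/4}\Big].$$

All asymptotic estimates below are for $k\to\infty$, uniformly in $n>k$, $d\ge k$ and $\phi$. For small $k$, take $\delta_k=1$. Set

$$p=k^{-1/3},\qquad\tau=p\sqrt k=k^{1/6},\qquad n_0=\big\lceil pn+2\sqrt{n\ln k}\,\big\rceil,\qquad m=n-n_0.$$

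Then $p\tau^2=1$. Since $n>k$, we also have $n_0=(1+o(1))pn$.

**Step 1: a biased sign matrix.** Take an $m\times k$ submatrix of the Hadamard matrix, and multiply its rows and columns by independent uniform signs. Call the result $W$, so that $\|W\|\le\sqrt h$. Let $\zeta_{ij}$ be Bernoulli($p$) variables, independent of each other and of $W$. Define

$$U_{ij}=\zeta_{ij}+(1-\zeta_{ij})W_{ij}=p+(1-p)W_{ij}+R_{ij},\qquad R_{ij}=(\zeta_{ij}-p)(1-W_{ij}).$$

Within any single row or column of $U$, the entries are independent signs with mean $p$.

Let $\mathbf u_i\in\mathbb R^d$ be row $i$ of $U$, padded with zeros. Let $\mathbf 1_k$ be the indicator vector of the first $k$ coordinates. Put $\mathbf e=\mathbf 1_k/\sqrt k$ and $\xi_i=\langle\mathbf u_i,\mathbf e\rangle$. Each of the following events has probability $1-o(1)$:

$$\Big\|\sum_{i\le m}\mathbf u_i\Big\|_\infty<n_0,\qquad\|R\|\le p^{1/8}\sqrt n,\qquad\frac1n\sum_{i\le m}(\xi_i-\tau)^4\le\sqrt\tau.\tag{2}$$

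For the first, Hoeffding's inequality shows that a column sum differs from $pm$ by more than $2\sqrt{n\ln k}$ with probability at most $2/k^2$. We take a union bound over the $k$ columns.

For the second, condition on $W$. The entries of $R$ are then independent and centered, with $\mathbb ER_{ij}^2\le4p$ and $\mathbb ER_{ij}^4\le16p$. Latała's inequality gives $\mathbb E\|R\|=O(p^{1/4}\sqrt n)$, and Markov's inequality applies.

For the third, $\mathbb E(\xi_i-\tau)^4\le3+4/k$, and Markov's inequality applies again.

Fix an outcome satisfying (2).

**Step 2: the input.** Put $s_i=\tau/\xi_i$ if $|\xi_i-\tau|\le\sqrt\tau$, and $s_i=1$ otherwise. Then $s_i>0$, and $s_i=1+o(1)$ uniformly in $i$. Let $\mathbf x_i=s_i\mathbf u_i$ for $i\le m$, and let the other $n_0$ inputs be zero. This input does not depend on $\phi$.

The quantity $\langle\mathbf x_i,\mathbf e\rangle-\tau$ vanishes unless $|\xi_i-\tau|>\sqrt\tau$, in which case it equals $\xi_i-\tau$. So (2) gives

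$$\frac1n\sum_{i\le m}\big(\langle\mathbf x_i,\mathbf e\rangle-\tau\big)^2\le\frac1{n\tau}\sum_{i\le m}(\xi_i-\tau)^4\le\tau^{-1/2}.\tag{3}$$

By the Cauchy–Schwarz inequality, $\|\bar{\mathbf x}\|\ge\langle\bar{\mathbf x},\mathbf e\rangle\ge\frac mn\tau-\tau^{-1/4}=(1-o(1))\tau$.

**Step 3: the covariance.** For $\mathbf v\perp\mathbf e$, the constant term $p$ in $U_{ij}$ contributes nothing to $\langle\mathbf u_i,\mathbf v\rangle$. Hence

$$\frac1n\sum_{i\le m}\langle\mathbf x_i,\mathbf v\rangle^2\le\frac{\max_is_i^2}{n}\big(\|W\|+\|R\|\big)^2\|\mathbf v\|^2\le(1+o(1))\|\mathbf v\|^2.\tag{4}$$

Write a unit vector as $\mathbf z=\alpha\mathbf e+\mathbf v$ with $\mathbf v\perp\mathbf e$. A variance is at most the second moment about any point. Using the point $\tau\mathbf e$, and then (3), (4) and Minkowski's inequality, we obtain

$$\begin{aligned}\mathbf z^\top\Sigma(X)\mathbf z&\le\frac{n_0}n\tau^2\alpha^2+\frac1n\sum_{i\le m}\Big(\alpha\big(\langle\mathbf x_i,\mathbf e\rangle-\tau\big)+\langle\mathbf x_i,\mathbf v\rangle\Big)^2\\&\le(1+o(1))\alpha^2+\big(\tau^{-1/4}+(1+o(1))\|\mathbf v\|\big)^2\le1+o(1).\end{aligned}$$

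Thus $\|\bar{\mathbf x}\|^2/\lambda(X)\ge(1-o(1))k^{1/3}$.

**Step 4: the output.** The norm $N$ of Lemma A.1 is sign-invariant, and so is its dual. By convexity,

$$\|\mathbf c\circ\mathbf y\|_*\le\|\mathbf c\|_\infty\|\mathbf y\|_*\quad\text{for all }\mathbf c,\mathbf y,$$

where $\circ$ is the coordinate-wise product. Choose $\mathbf y$ with $\|\mathbf y\|_*=1$ and $\langle\mathbf y,\mathbf 1_k\rangle=N(\mathbf 1_k)$, and put $\mathbf y_i=\mathbf u_i\circ\mathbf y$. Then $\|\mathbf y_i\|_*\le1$ and $\langle\mathbf y_i,\mathbf x_i\rangle=s_iN(\mathbf 1_k)=N(\mathbf x_i)$. Moreover, by (2),

$$\Big\|\sum_{i\le m}\mathbf y_i\Big\|_*\le\Big\|\sum_{i\le m}\mathbf u_i\Big\|_\infty<n_0.$$

So (1) holds, and Lemma A.1 completes the proof. ∎

### A.3. Proof of Theorem 3.2

Let $N$ be the norm of Lemma A.1, and let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^d$. For a random vector $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|_*^2)^{1/2}$. We use three known facts.

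- **Pisier's $K$-convexity bound** (Pisier, 1989, Chapter 2). There is an absolute constant $C_0$ such that, for every norm $\|\cdot\|_*$ on $\mathbb R^d$ with $d\ge3$, the degree-one Hermite component $\psi_1$ of any Gaussian square-integrable $\psi:\mathbb R^d\to\mathbb R^d$ satisfies $\|\psi_1(\mathbf g)\|_{L^2}\le C_0\ln d\,\|\psi(\mathbf g)\|_{L^2}$.
- **John's theorem** (Pisier, 1989, Chapter 3). There is an inner-product norm $|\cdot|$ with $|\mathbf y|\le\|\mathbf y\|_*\le\sqrt d\,|\mathbf y|$ for all $\mathbf y$.
- **Gaussian matrices** (Davidson and Szarek, 2001). An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+r$ with probability at least $1-e^{-r^2/2}$.

**Step 1: the input.** Set

$$\rho=(d\ln d)^{-1/3},\qquad A=2(C_0+3),\qquad p=A\rho\ln d,\qquad n_0=\lceil pn\rceil,\qquad m=n-n_0.$$

For large $d$, we have $n_0\le2pn$ and $m\ge n/2\ge d$. Let $\mathbf z_1,\dots,\mathbf z_m$ be standard Gaussian vectors, independent of each other and of $\mathbf g$. Put

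$$\mathbf x_i=\rho\mathbf g+\sqrt{1-\rho^2}\,\mathbf z_i\quad(i\le m),$$

and let the other $n_0$ inputs be zero.

**Step 2: the output.** The gradient $\psi=\nabla N$ exists almost everywhere and is odd. It satisfies $\|\psi(\mathbf u)\|_*=1$ and $\langle\psi(\mathbf u),\mathbf u\rangle=N(\mathbf u)$. Put $\mathbf y_i=\psi(\mathbf x_i)$, which is defined almost surely, and $Y=\frac1m\sum_{i\le m}\mathbf y_i$.

Let $\psi=\sum_j\psi_j$ be the Hermite expansion by degree. Only odd degrees occur, so Mehler's formula gives

$$\mathbb E[Y\mid\mathbf g]=\rho\,\psi_1(\mathbf g)+\sum_{j\ge3}\rho^j\psi_j(\mathbf g).$$

We bound three terms.

- Pisier's bound gives $\|\rho\psi_1(\mathbf g)\|_{L^2}\le C_0\rho\ln d$.
- The Hermite components are orthogonal for the inner product of $|\cdot|$, and $|\psi|\le1$. Hence $\mathbb E|\sum_{j\ge3}\rho^j\psi_j(\mathbf g)|^2\le\rho^6$.
- Given $\mathbf g$, the $\mathbf y_i$ are independent with $|\mathbf y_i|\le1$. Hence $\mathbb E|Y-\mathbb E[Y\mid\mathbf g]|^2\le1/m$.

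We convert the last two bounds by John's theorem. Since $m\ge d^{5/3}/2$ and $\rho\ln d\ge d^{-1/3}$,

$$\|Y\|_{L^2}\le C_0\rho\ln d+\sqrt d\,\rho^3+\sqrt{d/m}\le(C_0+3)\rho\ln d=\frac p2.$$

With probability at least $3/4$, therefore, $\|Y\|_*<p$. On this event $\|\sum_i\mathbf y_i\|_*<pn\le n_0$, so (1) holds.

**Step 3: the mean and covariance.** The vector $\mathbf a=\frac1m\sum_{i\le m}\mathbf x_i$ has independent centered Gaussian coordinates with a common variance of at least $\rho^2$. Thus $\|\mathbf a\|^2\ge\rho^2d/2$ with probability $1-o(1)$. The Gaussian matrix bound with $r=\sqrt m$ gives $\frac1m\sum_i\mathbf z_i\mathbf z_i^\top\preceq9I$ with probability $1-o(1)$. For large $d$, fix an outcome on which both events and (1) hold.

We have $\bar{\mathbf x}=\frac mn\mathbf a$ and

$$\Sigma(X)=\frac mn\Big[\frac{n_0}n\mathbf a\mathbf a^\top+\frac1m\sum_{i\le m}(\mathbf x_i-\mathbf a)(\mathbf x_i-\mathbf a)^\top\Big]\preceq\frac mn\big(2p\|\mathbf a\|^2+9\big)I.$$

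Since $p\rho^2d=A$,

$$\frac{\|\bar{\mathbf x}\|^2}{\lambda(X)}\ge\frac12\cdot\frac{\|\mathbf a\|^2}{2p\|\mathbf a\|^2+9}\ge\frac{\rho^2d}{4(A+9)}=\frac1{4(A+9)}\Big(\frac d{\ln^2d}\Big)^{1/3}.$$

Lemma A.1 completes the proof. ∎

### A.4. Proof of Proposition 3.3

Translate the geometric median to $\mathbf 0$. We may assume $\bar{\mathbf x}=\tau\mathbf e$ with $\tau>0$ and $\|\mathbf e\|=1$. Put $\xi_i=\langle\mathbf x_i,\mathbf e\rangle$. Projecting the optimality condition onto $\mathbf e$ gives numbers $c_i\in[-1,1]$ with $\sum_ic_i=0$ and $c_i=\xi_i/\|\mathbf x_i\|$ whenever $\mathbf x_i\ne\mathbf 0$.

Let $h(z)=z/(1+\sqrt z)$. By the Cauchy–Schwarz inequality,

$$(n\tau)^2\le\Big(\sum_{\xi_i>0}\xi_i\Big)^2\le\sum_{\xi_i>0}(1+c_i)\sum_{\xi_i>0}\frac{\xi_i^2}{1+c_i}\le n\sum_{\mathbf x_i\ne\mathbf 0}\|\mathbf x_i\|^2\,h\Big(\frac{\xi_i^2}{\|\mathbf x_i\|^2}\Big).$$

The function $h$ is increasing and concave, because $2h'(z)=(1+\sqrt z)^{-1}+(1+\sqrt z)^{-2}$. Also $\frac1n\sum_i\|\mathbf x_i\|^2=\tau^2+V$ and $\frac1n\sum_i\xi_i^2\le\tau^2+\lambda$. Jensen's inequality, with weights proportional to $\|\mathbf x_i\|^2$, gives

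$$\tau^2\le(\tau^2+V)\,h\Big(\frac{\tau^2+\lambda}{\tau^2+V}\Big).$$

This rearranges to $\tau^4(\tau^2+\lambda)\le\lambda^2(\tau^2+V)$. If $\tau^2\ge\lambda$, then $\tau^4\lambda\ge\lambda^2\tau^2$, so $\tau^6\le\lambda^2V$. Otherwise $\tau^6\le\lambda^3\le\lambda^2V$. ∎

### A.5. Proof of Proposition 3.5

**Part 1.** Let each column of the $n\times d$ input matrix be the indicator vector of a set of $f$ workers. In every coordinate, $n-f$ inputs are zero, so robustness forces the output $\mathbf 0$. The squared error is $df^2/n^2$.

Choose the sets independently and uniformly. The centered columns $\mathbf c_j$ have squared norm $\nu=f(n-f)/n$. They lie in the $(n-1)$-dimensional space orthogonal to the all-ones vector, on which $\mathbb E\,\mathbf c_j\mathbf c_j^\top=\frac\nu{n-1}I$.

Marcus et al. (2015, Theorem 1.4) prove the following. If independent, finitely supported random vectors satisfy $\sum_j\mathbb E\,\mathbf v_j\mathbf v_j^\top=I$ and $\mathbb E\|\mathbf v_j\|^2\le\gamma$, then $\|\sum_j\mathbf v_j\mathbf v_j^\top\|\le(1+\sqrt\gamma)^2$ with positive probability. Applying this to the normalized columns, with $\gamma=(n-1)/d$, gives an input with

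$$n\lambda=\Big\|\sum_j\mathbf c_j\mathbf c_j^\top\Big\|\le d\nu\Big(\frac1{\sqrt{n-1}}+\frac1{\sqrt d}\Big)^2\le\frac{4d\nu}k.$$

Hence $\hat\epsilon\ge\frac k4\cdot\frac f{n-f}$.

TM is $\frac f{n-f}$-accurate (Yang et al., 2025, Theorem 3.6), which gives its upper bound. If $d\ge D=\binom nf$, use every set once and fill the other columns with zeros. Then $n\lambda=D\nu/(n-1)$ and the squared error is $Df^2/n^2$. The ratio is $(n-1)\frac f{n-f}$, and here $k=n-1$.

**Part 2.** Let $\bar{\mathbf x}_S$ be the mean of a set $S$ of $n-f$ inputs. For any unit vector $\mathbf v$, the Cauchy–Schwarz inequality gives the standard resilience estimate (Steinhardt et al., 2018):

$$\langle\bar{\mathbf x}_S-\bar{\mathbf x},\mathbf v\rangle^2\le\sum_{i=1}^n\Big(\frac{\mathbb 1[i\in S]}{n-f}-\frac1n\Big)^2\cdot n\lambda=\frac f{n-f}\lambda.\tag{5}$$

This is the upper bound. Multi-Krum is $(f,\kappa)$-robust for a finite $\kappa$ (Bareilles et al., 2026), so Theorem 3.1 of Yang et al. gives the matching lower bound.

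**Part 3.** Let $Y=(\mathbf y_1,\dots,\mathbf y_n)$ be the mixed vectors. By $\epsilon$-accuracy and the Cauchy–Schwarz inequality,

$$\|\mathbf{Agg}(Y)-\bar{\mathbf x}\|^2\le\big(\sqrt{\epsilon V(Y)}+\|\bar{\mathbf y}-\bar{\mathbf x}\|\big)^2\le(1+\epsilon)\cdot\frac1n\sum_i\|\mathbf y_i-\bar{\mathbf x}\|^2.$$

Each $\mathbf y_i$ is the mean of $n-f$ inputs, so (5) finishes the proof. ∎

### A.6. Proof of Theorem 4.2

Choose $\delta\in(0,1)$ with $(1-\delta)^2B\ge C$. Take the input of Appendix A.2 or A.3 and scale it as in Lemma A.1. We obtain $X$ with $\|\bar{\mathbf x}\|^2\ge B\lambda(X)$ such that every minimizer of $\sum_i\phi(\mathbf x_i-\cdot)$ has norm at most $r=\delta\|\bar{\mathbf x}\|$.

Let $F_i(\mathbf w)=\frac12\|\mathbf w+\mathbf x_i\|^2$. The gradients are $\mathbf w+\mathbf x_i$, so Assumption 4.1 holds with $\Lambda=\lambda(X)$. The set of minimizers translates with the input. The aggregate at step $t$ is therefore $\mathbf w_t+\mathbf a_t$ with $\|\mathbf a_t\|\le r$, and

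$$\|\mathbf w_{t+1}\|-r\le(1-\eta_t)(\|\mathbf w_t\|-r).$$

Since $\sum_t\eta_t=\infty$, we get $\limsup_t\|\mathbf w_t\|\le r$. As $\nabla F(\mathbf w)=\mathbf w+\bar{\mathbf x}$,

$$\liminf_t\|\nabla F(\mathbf w_t)\|^2\ge(1-\delta)^2\|\bar{\mathbf x}\|^2\ge C\Lambda.$$

The second claim follows from $F-\min F=\frac12\|\nabla F\|^2$. ∎

### A.7. Proof of Theorem 4.3

Let $\mathbf g_t$ be the aggregate at step $t$. Definition 2.1 and Assumption 4.1 give $\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2\le\hat\epsilon\Lambda$. By smoothness and $\eta_t=1/L$,

$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\|\nabla F(\mathbf w_t)\|^2}{2L}+\frac{\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2}{2L}.$$

Summing over $t<T$ gives the first bound. Under the additional condition, the same inequality yields

$$F(\mathbf w_{t+1})-F^*\le\Big(1-\frac\mu L\Big)[F(\mathbf w_t)-F^*]+\frac{\hat\epsilon\Lambda}{2L}.$$

Iterating gives the second bound. ∎
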